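# The Size of Linear Programs for Sparse Pairwise Sequence Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two sequences, the Maximum Trace polytope of an alignment graph is described by nonnegativity and clique inequalities, and the cliques can be stored as the paths of a pairgraph. We ask whether another exact linear description, with arbitrary auxiliary variables, can be much smaller than the best pairgraph. Let the graph have $m$ edges and the sequences have length at most $n$. We prove that every such description has at least $(m+W)/12$ inequalities, where $W$ is the guillotine version of Wilber's alternation bound for binary search trees. A pairgraph with auxiliary nodes achieves $O(m+W\log\log n)$, so pairgraphs are optimal within a factor $O(\log\log n)$ on every instance. For $n\le m\le n^2$ the worst-case size is $\Theta(m\log(2n^2/m))$. In particular, stable set polytopes of permutation graphs on $m$ vertices have worst-case extension complexity $\Theta(m\log m)$. For the match graph of two independent uniformly random strings over $\sigma$ letters, $2\le\sigma\le n$, the expected size is $\Theta((n^2/\sigma)\log\sigma)$.

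*Key words:* Sequence Alignment; Maximum Trace; Extended Formulations; Permutation Graphs; Binary Search Trees

## 1 Introduction

Kececioglu, Lenhof, Mehlhorn, Mutzel, Reinert and Vingron [15] developed sequence alignment as a subject of polyhedral combinatorics. For two sequences they obtained a complete linear description of the Maximum Trace (MT) polytope. It can have exponentially many inequalities, but these correspond to the paths of a grid called the *pairgraph*. For sparse inputs they shrink the grid to a *sparse pairgraph*, and they remark that its size is normally, but not always, linear in the number of alignment edges.

This leaves open whether superlinear size is a defect of the data structure or a property of the polytope. A linear program need not be built from paths at all. We show that the obstruction lies in the polytope, and that it is measured by a quantity from the theory of binary search trees.

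### Traces and linear programs

An *alignment graph* $G$ on two sequences has a set $E$ of $m\ge1$ edges. An edge $e$ joins position $\mathit{start}(e)$ of the first sequence to position $\mathit{end}(e)$ of the second. Positions lie in $\{0,\dots,n-1\}$, where $n\ge4$. Two edges are *in conflict* if they cross or share an endpoint. A *trace* is a set of edges without conflicts, and a *clique* is a nonempty set of pairwise conflicting edges. The MT polytope $P(G)$ is the convex hull of the incidence vectors of the traces.

An *extended formulation* of a polytope is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto the polytope. Its *size* is its number of inequalities. We write $\mathrm{xc}(G)$ for the smallest size of an extended formulation of $P(G)$, its *extension complexity*. All logarithms are binary.

### The size of the smallest formulation

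Draw the edges of $G$ as points in the plane and cut this point set recursively by vertical and horizontal lines. For each cut, count how often the points change sides along the line. Let $W(G)$ be the largest possible total. Our main result (Theorem 8) is that every alignment graph on two sequences satisfies

$$\mathrm{xc}(G)\ \ge\ \frac{m+W(G)}{12}.$$

Combined with constructions of pairgraphs that use auxiliary nodes, it has the following consequences.

- On every instance, such a pairgraph gives a formulation within a factor $O(\log\log n)$ of the smallest one (Theorem 13).
- For $n\le m\le n^2$, the largest value of $\mathrm{xc}(G)$ is $\Theta(m\log(2n^2/m))$ (Theorem 14).
- For the match graph of two random strings over $\sigma$ letters, $2\le\sigma\le n$, the expected value is $\Theta((n^2/\sigma)\log\sigma)$ (Theorem 15).
- If $G$ is the perfect matching given by a permutation, $\mathrm{xc}(G)$ is within a factor $O(\log\log m)$ of the optimal offline cost of accessing that permutation in a binary search tree (Corollary 16).

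### Earlier work

The conflicts of $G$ form a permutation graph, and $P(G)$ is its stable set polytope. Yannakakis [19] gave formulations of quadratic size for comparability graphs, which include permutation graphs. Hu and Laurent [13] gave upper bounds for other perfect graphs. Aprile et al. [2] proved a lower bound $\Omega(N\log N)$ for the incidence graphs of projective planes with $N$ vertices. These graphs have induced 6-cycles and are not permutation graphs. We know of no earlier superlinear lower bound for permutation graphs. The proof in [2] uses rectangle covers, and Goemans' $\Omega(N\log N)$ bound for the permutahedron [10] counts faces. Our proof combines the zeros of the slack matrix with a dimension count.

Sparse alignment algorithms go back to Hunt and Szymanski [14], and a term of the form $m\log(2n^2/m)$ appears in the running time of Apostolico and Guerra [1]. Fredman [9] showed that finding a longest increasing subsequence needs $\Omega(m\log m)$ comparisons. There the permutation is unknown, whereas our linear program may be tailored to it.

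Wilber [18] introduced alternations as a lower bound for search trees and applied them to the bit-reversal permutation. The version with cuts in both directions is the *guillotine bound* of Chalermsook, Chuzhoy and Saranurak [4]. Bounds of this type are known for networks of axis-parallel paths: see Demaine et al. [6] and, for the worst-case size $\Theta(m\log m)$, Gudmundsson et al. [11]. Charging resources to the nodes of a tree of cuts also underlies the data structure lower bounds of Pătraşcu and Demaine [17].

The new contribution here is that alternations bound *arbitrary* linear programs, whose variables have no location in the plane. Our upper bounds adapt known constructions, in particular the recursion of [4].

### Guide to the paper

Section 2 translates traces into plane geometry and defines $W(G)$. Section 3 proves the lower bound. Section 4 constructs small pairgraphs and can be read independently of Section 3. Section 5 combines the two, and Section 6 lists what remains open.

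## 2 A geometric characterization of traces

### 2.1 Edges as points

Order $E$ *from left to right* by increasing $\mathit{start}$, breaking ties by decreasing $\mathit{end}$. Order it *from bottom to top* by increasing $\mathit{end}$, breaking ties by decreasing $\mathit{start}$. The two ranks of an edge make it a point in the plane, and no two points share a coordinate.

We write $e<f$ if $f$ is right of and above $e$, and $e\prec f$ if $f$ is left of and above $e$. By the rule for ties, two edges are in conflict exactly when the two orders disagree on them. Hence the traces are the sets totally ordered by $<$, and the cliques are the nonempty sets totally ordered by $\prec$. A trace and a clique share at most one point.

### 2.2 Cut trees

**Definition 1.** A *cut tree* of $G$ is a binary tree whose nodes are subsets of $E$. Its root is $E$ and its leaves are the singletons. Every inner node $U$ is partitioned into two nonempty children $L$ and $R$ in one of two ways.

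- If $U$ is *vertical*, a vertical line separates $L$, on the left, from $R$. We scan $U$ from bottom to top.
- If $U$ is *horizontal*, a horizontal line separates $L$, below, from $R$. We scan $U$ from left to right.

An *alternation* of $U$ is a pair of points that are consecutive in the scan and lie in different children. Let $\mathrm{alt}(U)$ be their number. We define $W(G)$ as the maximum of $\sum_U\mathrm{alt}(U)$ over all cut trees.

Exchanging the two coordinates preserves $<$, traces and cliques, and it turns horizontal nodes into vertical ones. We therefore write definitions and proofs that concern a single node for a vertical node. For a horizontal node they are to be read with the coordinates exchanged.

## 3 Studying the polytope

### 3.1 Mathematical preliminaries

We use two known results. The first is Theorem 14 of [15]. It also follows from Chvátal's theorem on perfect graphs [5].

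**Theorem 2.** *$P(G)=\{x\ge0 \mid \sum_{e\in K}x_e\le1\text{ for all cliques }K\}$.*

**Theorem 3** (Yannakakis [19]; see also [8])**.** *Let $P=\mathrm{conv}(V)=\{x\mid Ax\le b\}$ be a polytope of positive dimension, where $V$ is finite and redundant points and inequalities are allowed. If $P$ has an extended formulation of size $r$, then there are vectors $\alpha(v),\beta(i)\in\mathbb R^r_{\ge0}$ with $b_i-A_iv=\langle\alpha(v),\beta(i)\rangle$ for all $v\in V$ and all rows $i$.*

For the rest of this section put $r=\mathrm{xc}(G)$. The polytope $P(G)$ has dimension $m$, so $r\ge m$. By the two theorems there are nonnegative numbers $\alpha_t(C)$ and $\beta_t(K)$ such that

$$1-|C\cap K|=\sum_{t=1}^r\alpha_t(C)\,\beta_t(K)\tag{1}$$

for all traces $C$ and all cliques $K$. If $C$ and $K$ meet, every term on the right is zero.

We also fix a cut tree that attains $W(G)$. It has $m-1$ inner nodes.

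### 3.2 Traces and cliques that are forced to meet

We first prolong traces and cliques so that those originating in disjoint nodes always meet. Through (1), this will give the indices $t$ a location in the tree.

Let $U$ be a vertical inner node. For $e,f\in U$ let $U[e,f]$ be the set of points of $U$ that lie horizontally between $e$ and $f$, both included. Define

$$\begin{aligned}
\mathit{NE}(e)&=\{f\in U\text{ not left of }e\mid f\text{ is highest in }U[e,f]\},\\
\mathit{NW}(e)&=\{f\in U\text{ not right of }e\mid f\text{ is highest in }U[e,f]\},\\
\mathit{SE}(e)&=\{f\in U\text{ not left of }e\mid f\text{ is lowest in }U[e,f]\},\\
\mathit{SW}(e)&=\{f\in U\text{ not right of }e\mid f\text{ is lowest in }U[e,f]\}.
\end{aligned}$$

All four sets contain $e$. The sets $\mathit{NE}(e)$ and $\mathit{SW}(e)$ are traces, and $\mathit{NW}(e)$ and $\mathit{SE}(e)$ are cliques.

**Definition 4.** The *extension at $U$* of a nonempty trace $C\subseteq U$ is the trace
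$$\mathit{SW}(\min C)\cup C\cup\mathit{NE}(\max C).$$
The *extension at $U$* of a clique $K\subseteq U$ with leftmost point $c$ and rightmost point $d$ is the clique
$$\mathit{NW}(c)\cup K\cup\mathit{SE}(d).$$
At a leaf, extension changes nothing.

The *completion at $U$* of a trace or clique is obtained by extending it at $U$, then at the parent of $U$, and so on up to the root. Let $\mathcal C(U)$ be the set of completions at $U$ of nonempty traces in $U$, and $\mathcal K(U)$ the set of completions at $U$ of cliques in $U$.

An extension at a node stays inside that node. Hence $\mathcal C(U')\subseteq\mathcal C(U)$ and $\mathcal K(U')\subseteq\mathcal K(U)$ for nodes $U'\subseteq U$. Completing a trace adds points only before its minimum and after its maximum.

**Lemma 5.** *Let $U$ be an inner node with children $L$ and $R$. Let $C$ be the completion of a trace $C_0$ at a node $U_0$.*

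1. *If $U_0\subseteq L$ and $K\in\mathcal K(R)$, then $C$ and $K$ meet in a point $f\ge\max C_0$.*
2. *If $U_0\subseteq R$ and $K\in\mathcal K(L)$, then $C$ and $K$ meet in a point $f\le\min C_0$.*
3. *If $K\in\mathcal K(L)$ and $p\in R$, then $K$ contains a point $p'\le p$. If $K\in\mathcal K(R)$ and $p\in L$, then $K$ contains a point $p'\ge p$.*

**Proof.** Let $C'$ and $K'$ be the stages of the completions immediately before the extension at $U$. Let $c$ and $d$ be the leftmost and rightmost points of $K'$.

In the first case $C'\subseteq L$ and $K'\subseteq R$. The highest point of $U[\max C',c]$ belongs to both $\mathit{NE}(\max C')$ and $\mathit{NW}(c)$. In the second case $C'\subseteq R$ and $K'\subseteq L$. The lowest point of $U[d,\min C']$ belongs to both $\mathit{SW}(\min C')$ and $\mathit{SE}(d)$. Since $C_0\subseteq C'$, the first two statements follow.

For the third statement, if $K'\subseteq L$ and $p\in R$, take the lowest point of $U[d,p]$, which lies in $\mathit{SE}(d)$. If $K'\subseteq R$ and $p\in L$, take the highest point of $U[p,c]$, which lies in $\mathit{NW}(c)$. □

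### 3.3 Switches

Next we turn alternations into a triangular system of traces and cliques.

Let $U$ be an inner node. A point $a\in L$ is a *switch* of $U$ if its successor $a^+$ in the scan of $U$ exists and lies in $R$. Then $a<a^+$. The switch is *regular* if $R$ contains a point smaller than $a^+$ and $L$ contains a point larger than $a$, both with respect to $<$. Let $q(U)$ be the number of regular switches of $U$.

**Lemma 6.** *$\sum_U q(U)\ge\frac12\bigl(W(G)-(m-1)\bigr)-2m$, where the sum is over the inner nodes.*

**Proof.** Steps from $L$ to $R$ and steps from $R$ to $L$ take turns in the scan. Hence $U$ has at least $(\mathrm{alt}(U)-1)/2$ switches. It remains to show that there are at most $2m$ pairs $(U,a)$ in which $a$ is an irregular switch of $U$.

Suppose that $R$ has no point smaller than $a^+$. The nodes containing $a^+$ form a path in the tree, and those below $U$ are subsets of $R$. Thus $U$ is the smallest node that contains $a^+$ together with a smaller point. So $a^+$ determines $U$, and then also $a$. There are at most $m$ such pairs.

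If $L$ has no point larger than $a$, then $U$ is the smallest node that contains $a$ together with a larger point. Again there are at most $m$ such pairs. □

For a regular switch $a$ of a vertical node $U$, call $f\in R$ a *record for $a$* if $f$ is the rightmost point of $R$ whose height lies between the heights of $a$ and $f$, inclusive.

The point $a$ and the records above it form a trace whose first two points are $a$ and $a^+$. Let $C_a\in\mathcal C(U)$ be its completion at $U$. The point $a$ and the records below it form a clique. Let $K_a\in\mathcal K(U)$ be its completion at $U$. Finally put

$$D_a=\{f\in C_a\mid f\le a\}.$$

Every point $f\in C_a\setminus D_a$ satisfies $f\ge a^+$.

**Lemma 7.** *Let $a$ and $a'$ be regular switches of $U$.*

1. *$C_a$ meets $K_a$ in a point of $D_a$. If $a'$ comes after $a$ in the scan, then $C_a$ meets $K_{a'}$ in a point outside $D_a$.*
2. *If $K\in\mathcal K(L)$, then $C_a\cap K\subseteq D_a$. If $K\in\mathcal K(R)$, then $D_a\cap K=\emptyset$.*
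3. *Let $U'$ be a node disjoint from $U$ and let $K\in\mathcal K(U')$. Then $|D_a\cap K|=|D_{a'}\cap K|$.*

**Proof.** (1) The point $a$ lies in $D_a\cap K_a$. If $a'$ is above $a$, the points of $R$ whose heights lie between those of $a$ and $a'$ include $a^+$. The rightmost of them is a record for both switches. It lies in $C_a\cap K_{a'}$ and is larger than $a$.

(2) Let $K\in\mathcal K(L)$. By regularity there is $p\in R$ with $p<a^+$, and by Lemma 5(3) the clique $K$ contains a point $p'\le p$. Two points of a clique are never related by $<$, so $K$ contains no point $f\ge a^+$. Similarly, if $K\in\mathcal K(R)$, then $K$ contains a point larger than $a$ and hence no point $f\le a$.

(3) Apply Lemma 5 to the lowest common ancestor of $U$ and $U'$. If $U$ lies in its first child, $C_a$ meets $K$ in a point $f\ge a^+$, so $|D_a\cap K|=0$. If $U$ lies in its second child, they meet in a point $f\le a$, so $|D_a\cap K|=1$. The case does not depend on $a$. □

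### 3.4 The lower bound

In a pairgraph, a path that crosses a cutting line can be split there. We imitate this for an arbitrary formulation by splitting the sum (1) into the part that belongs to $L$ and the rest. The indices $t$ then pay for the alternations in two ways. Some are first used at the node $U$, and the others must span new linear dimensions there.

**Theorem 8.** *Every alignment graph $G$ on two sequences with $m$ edges satisfies*

$$\mathrm{xc}(G)\ge\frac{W(G)-7m}{4}\qquad\text{and}\qquad\mathrm{xc}(G)\ge\frac{m+W(G)}{12}.$$

**Proof.** *Locating the indices.* For a node $U$ let $X(U)$ be the set of indices $t$ such that $\alpha_t(C)>0$ for some $C\in\mathcal C(U)$ and $\beta_t(K)>0$ for some $K\in\mathcal K(U)$.

If $U$ and $U'$ are disjoint nodes, every member of $\mathcal C(U)$ meets every member of $\mathcal K(U')$, by Lemma 5 at their lowest common ancestor. So (1) gives

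$$\beta_t(K)=0\qquad\text{for }t\in X(U),\ K\in\mathcal K(U'),\ U\cap U'=\emptyset.\tag{2}$$

For an inner node $U$, the sets $X(L)$ and $X(R)$ are therefore disjoint subsets of $X(U)$. Put $Y(U)=X(U)\setminus(X(L)\cup X(R))$. The sum of $|Y(U)|=|X(U)|-|X(L)|-|X(R)|$ telescopes, so

$$\sum_U|Y(U)|\le r.\tag{3}$$

*One function for each regular switch.* Regard $\beta_1,\dots,\beta_r$ as functions on the set of all cliques. They span a vector space $\mathcal V$ of dimension at most $r$. For every trace $D$ the function $K\mapsto|D\cap K|$ lies in $\mathcal V$, as one sees by subtracting (1) for $D$ from (1) for the empty trace.

For a regular switch $a$ of an inner node $U$, define $\varphi_a\in\mathcal V$ by

$$\varphi_a(K)=|D_a\cap K|+\sum_{t\in X(L)}\alpha_t(C_a)\,\beta_t(K).$$

We evaluate it on four kinds of cliques.

(a) Let $K\in\mathcal K(R)$. Then $\varphi_a(K)=0$, by Lemma 7(2) and (2).

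(b) Let $K\in\mathcal K(L)$. Then $|D_a\cap K|=|C_a\cap K|$ by Lemma 7(2). Since $C_a\in\mathcal C(U)$ and $K\in\mathcal K(U)$, only indices in $X(U)$ contribute to (1). Those in $X(R)$ contribute nothing, by (2). Hence

$$\varphi_a(K)=1-\sum_{t\in Y(U)}\alpha_t(C_a)\,\beta_t(K).$$

(c) Let $K\in\mathcal K(U')$ with $U'$ disjoint from $U$. The sum in $\varphi_a(K)$ vanishes by (2). By Lemma 7(3), $\varphi_a(K)$ is the same for all regular switches $a$ of $U$.

(d) Let $K=K_{a'}$, where $a'$ is a regular switch of $U$ that equals $a$ or comes after it. Then $C_a$ and $K$ meet, so every product $\alpha_t(C_a)\beta_t(K)$ vanishes. By Lemma 7(1), $\varphi_a(K_a)=1$, and $\varphi_a(K_{a'})=0$ if $a'$ comes after $a$.

*One subspace for each node.* Let $\mathcal Z(U)\subseteq\mathcal V$ consist of the combinations $\sum_a\lambda_a\varphi_a$, taken over the regular switches of $U$, whose coefficients satisfy

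$$\sum_a\lambda_a=0\qquad\text{and}\qquad\sum_a\lambda_a\alpha_t(C_a)=0\quad\text{for all }t\in Y(U).$$

By (d), the matrix $(\varphi_a(K_{a'}))_{a,a'}$ is triangular with ones on the diagonal. So the functions $\varphi_a$ are linearly independent even when restricted to $\mathcal K(U)$. Consequently no nonzero member of $\mathcal Z(U)$ vanishes on all of $\mathcal K(U)$, and

$$\dim\mathcal Z(U)\ge q(U)-1-|Y(U)|.\tag{4}$$

By (a), (b) and (c), every member of $\mathcal Z(U)$ vanishes on $\mathcal K(U')$ whenever $U'$ is a proper descendant of $U$ or is disjoint from $U$.

*The subspaces are independent.* Suppose that $\sum_Uz_U=0$ with $z_U\in\mathcal Z(U)$ not all zero. Choose an inclusion-minimal node $U'$ with $z_{U'}\ne0$, and a clique $K\in\mathcal K(U')$ with $z_{U'}(K)\ne0$. Every other node $U$ with $z_U\ne0$ is a proper ancestor of $U'$ or is disjoint from it. Hence $z_U(K)=0$ for all these nodes, which is a contradiction.

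The sum of the spaces $\mathcal Z(U)$ is thus direct, and (3) and (4) give

$$r\ \ge\ \dim\mathcal V\ \ge\ \sum_U\dim\mathcal Z(U)\ \ge\ \sum_Uq(U)-(m-1)-r.$$

With Lemma 6 we obtain $2r\ge(W(G)-7m)/2$, which is the first claim. The second follows from $m+W(G)\le4r+8m\le12r$. □

## 4 Constructing small pairgraphs

**Definition 9.** A *generalized pairgraph* of $G$ is an acyclic directed graph whose node set contains $E$, and in which $e\in E$ reaches another node $f\in E$ if and only if $e\prec f$. Let $\mathrm{pg}(G)$ be the least number of arcs of such a graph.

Up to the direction of the arcs, this includes both the pairgraph and the sparse pairgraph of [15]. The next lemma is the usual way of turning a longest-path separation routine into a formulation [16].

**Lemma 10.** *$\mathrm{xc}(G)\le3m+\mathrm{pg}(G)$.*

**Proof.** Take a generalized pairgraph and a variable $y_v$ for each node $v$. Put $x_v=0$ for $v\notin E$, and impose

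$$0\le x_e\le y_e\le1\quad(e\in E),\qquad y_v\ge y_u+x_v\quad\text{for each arc }(u,v).$$

Every clique lies on a path that starts and ends in $E$. So these constraints imply all clique inequalities, and $x\in P(G)$ by Theorem 2.

Conversely, let $x\in P(G)$ and let $y_v$ be the largest $x$-weight of a path ending in $v$. The members of $E$ on a path are pairwise in conflict, so all constraints hold. □

List $E$ from bottom to top, and let $w=w_1\cdots w_m$ be the word of the start positions. For $s<t$, the $s$-th edge is in relation $\prec$ to the $t$-th exactly when $w_s\ge w_t$.

A *network* for any word $u$ over an ordered alphabet is an acyclic directed graph with a source and a sink for each position. Source $s$ must reach sink $t$ exactly when $s<t$ and $u_s>u_t$. Let $\nu(u)$ be the least number of arcs of a network for $u$.

Take a network for $w$ and identify the source and sink of each position with the corresponding edge. Add an arc from each position to the next one with the same letter. The result is a generalized pairgraph, so

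$$\mathrm{pg}(G)\le m+\nu(w).\tag{5}$$

**Lemma 11.** *Let $u$ be a word of length $N$.*

1. *Partition the alphabet into intervals. Let $u^1,\dots,u^k$ be the subwords on these intervals, and let $u^0$ arise from $u$ by replacing each letter by the index of its interval. Then $\nu(u)\le\sum_{i=0}^k\nu(u^i)$.*
2. *If $u'$ arises from $u$ by contracting each run of equal letters to one letter, then $\nu(u)\le\nu(u')+2N$.*
3. *If the alphabet has $s$ letters, then $\nu(u)\le2N\lceil\log s\rceil$.*

**Proof.** (1) Take the union of the networks, sharing only their sources and sinks.

(2) Join each source to the source of its run, and the sink of each run to the sinks of its positions.

(3) For one letter no arcs are needed. For two letters take a path $v_1,\dots,v_N$. Join source $t$ to $v_t$ if $u_t$ is the larger letter, and join $v_t$ to sink $t$ otherwise. The general case follows from (1) by repeatedly halving the alphabet. □

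Let $u$ be a word over $\{0,\dots,2^h-1\}$, $h\ge1$. For each dyadic interval $I$ with at least two letters, count the consecutive pairs of the subword on $I$ that lie in different halves of $I$. Let $A(u)$ be the total count.

For our word $w$ we take $h=\lceil\log n\rceil$. The dyadic intervals define vertical cuts of $E$. Omitting cuts with an empty side, and finishing the tree arbitrarily, we see that

$$A(w)\le W(G).\tag{6}$$

**Lemma 12.** *The word $w$ of $G$ satisfies*

1. *$\nu(w)\le2m+(4+8\lceil\log h\rceil)\,W(G)$;*
2. *$\nu(w)\le2m+2m\lceil\log s\rceil+2n\lceil n/s\rceil$ for every integer $s\ge1$.*

**Proof.** (1) We follow the recursion of [4]. By Lemma 11(2) and (6), and because contracting runs does not change $A$, it suffices to prove

$$\nu(u)\le(4+8\lceil\log h\rceil)A(u)$$

for words $u$ over $2^h$ letters without equal neighbors. We use induction on $h$.

Let $u$ have length $N$. The case $N\le1$ is trivial. Otherwise each pair of neighbors is counted at the smallest dyadic interval containing both letters, so $N\le A(u)+1\le2A(u)$. For $h=1$ the claim now follows from Lemma 11(3).

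For $h\ge2$ apply Lemma 11(1) to the dyadic intervals of length $2^{\lfloor h/2\rfloor}$. The resulting words have total length $2N$, and their values of $A$ sum to $A(u)$. Each has an alphabet of size $2^{h'}$ with $\lceil\log h'\rceil\le\lceil\log h\rceil-1$. Contracting their runs costs at most $4N\le8A(u)$ arcs, and the induction hypothesis completes the step.

(2) Partition $\{0,\dots,n-1\}$ into $k=\lceil n/s\rceil$ intervals of length at most $s$. By Lemma 11(3), the subwords together need at most $2m\lceil\log s\rceil$ arcs.

For $w^0$ take the grid with nodes $(i,j)$, $1\le i\le k$, $0\le j<n$, and arcs from $(i,j)$ to $(i-1,j)$ and to $(i,j+1)$. Consider an edge that starts in interval $i$ and ends in position $j$. Join its source to $(i-1,j)$ if $i>1$, and join $(i,j)$ to its sink.

The source of $e$ then reaches the sink of $f$ exactly when $e$ starts in a later interval than $f$ and $\mathit{end}(e)\le\mathit{end}(f)$. By the rule for ties, these are the pairs required for $w^0$. This network has at most $2kn+2m$ arcs, and Lemma 11(1) gives the claim. □

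## 5 Consequences

### 5.1 Every alignment graph

**Theorem 13.** *For every alignment graph on two sequences of length at most $n$,*

$$\frac{m+W(G)}{12}\ \le\ \mathrm{xc}(G)\ \le\ 3m+\mathrm{pg}(G)\ =\ O\bigl(m+W(G)\log\log n\bigr).$$

*In particular $\mathrm{pg}(G)=O(\mathrm{xc}(G)\log\log n)$.*

**Proof.** Combine Theorem 8, Lemma 10, inequality (5) and Lemma 12(1). □

### 5.2 The worst case and random strings

Lemma 10, inequality (5) and Lemma 12(2) give, for every integer $s\ge1$,

$$\mathrm{xc}(G)\le6m+2m\lceil\log s\rceil+2n\lceil n/s\rceil.\tag{7}$$

**Theorem 14.** *Let $n\le m\le n^2$. The maximum of $\mathrm{xc}(G)$ over the alignment graphs with $m$ edges on two sequences of length $n$ is $\Theta(m\log(2n^2/m))$.*

**Proof.** For the upper bound put $s=\lceil n^2/m\rceil$ in (7). Then $n\lceil n/s\rceil\le m+n\le2m$.

For the lower bound let $s=2^g$ be the largest power of two not exceeding $n^2/m$, and put $k=\lfloor\sqrt{m/s}\rfloor$. Then $k\ge1$, $ks\le n$ and $m/4\le k^2s\le m$. Let $\mathrm{rev}(j)$ be the number obtained by reversing the $g$ binary digits of $j\bmod s$. For $0\le i,j<ks$, join position $i$ to position $j$ if $i\bmod s=\mathrm{rev}(j)$. This gives $k^2s$ edges.

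Let $I\subseteq\{0,\dots,ks-1\}$ be a dyadic interval of length $2^l$, $1\le l\le g$. The edges that start in $I$ have distinct ends $j$, and these run through one residue class modulo $2^{g-l}$. The next binary digit of $j$ decides in which half of $I$ the edge starts. This digit alternates along the class. So $I$ contributes $k2^l-1$ to $A(w)$, which is at least half the number of its edges. Summing over $I$ and $l$ gives

$$A(w)\ge gk^2s/2\ge gm/8.$$

Add arbitrary edges until there are $m$, which cannot decrease $A(w)$. By (6) and Theorem 8,

$$\mathrm{xc}(G)\ge\frac{m(g+8)}{96}\ge\frac{m}{96}\log\frac{2n^2}{m}.\qquad\square$$

The conflict graphs of alignment graphs with $m$ edges are exactly the permutation graphs on $m$ vertices, and each of them arises with $n=m$. Thus stable set polytopes of permutation graphs have worst-case extension complexity $\Theta(m\log m)$.

The logarithmic factor is also present in typical instances. The *match graph* of two strings joins all pairs of positions that carry the same letter. We put $\mathrm{xc}(G)=W(G)=0$ if it has no edges.

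**Theorem 15.** *Let $2\le\sigma\le n$, and let $G$ be the match graph of two independent uniformly random strings of length $n$ over $\sigma$ letters. Then*

$$\mathbb E[m]=n^2/\sigma\qquad\text{and}\qquad\mathbb E[\mathrm{xc}(G)]=\Theta\bigl((n^2/\sigma)\log\sigma\bigr).$$

**Proof.** Each pair of positions is an edge with probability $1/\sigma$. The upper bound is (7) with $s=\sigma$.

For the lower bound fix a dyadic interval $I\subseteq\{0,\dots,n-1\}$ of the first string whose halves have length $\ell\le\sigma/8$. Let $a$ be the number of letters that occur in its left half but not in its right half. Define $b$ symmetrically.

Fix the first string, and suppose $a+b>0$. Consider the positions of the second string that carry one of these $a+b$ letters. Their expected number is $n(a+b)/\sigma$. Each has an edge into exactly one half of $I$. Given the set of these positions, the halves are independent, with probabilities $a/(a+b)$ and $b/(a+b)$. Every change of half between two successive positions yields a separate alternation. So the expected contribution of $I$ to $A(w)$ is at least

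$$\Bigl(\frac{n(a+b)}{\sigma}-1\Bigr)\frac{2ab}{(a+b)^2}\ \ge\ \frac{nab}{\sigma\ell}-\frac12,$$

where we used $a+b\le2\ell$. The last expression is also a valid bound if $a+b=0$.

Now pick one position in each half of $I$. By the union bound, both of their letters occur only once in $I$ with probability at least $1-(4\ell-3)/\sigma\ge1/2$. Hence $\mathbb E[ab]\ge\ell^2/2$, and $I$ contributes at least $n\ell/(2\sigma)-1/2$ in expectation.

There are at least $\lfloor\log\sigma\rfloor-2$ admissible values of $\ell$. Each gives at least $n/(4\ell)$ intervals, and there are at most $n$ intervals in total. Since $n\le n^2/\sigma$, inequality (6) yields

$$\mathbb E[m+W(G)]\ \ge\ \frac{n^2}{\sigma}+\frac{n^2}{8\sigma}\bigl(\lfloor\log\sigma\rfloor-2\bigr)-\frac n2\ \ge\ \frac{n^2}{8\sigma}\log\sigma.$$

Theorem 8 finishes the proof. □

### 5.3 Search trees and dynamic programs

For a permutation $\pi$ of $m\ge4$ keys, let $G_\pi$ be the alignment graph that joins $\pi(t)$ to $t$. Let $\mathrm{OPT}(\pi)$ be the least cost of accessing the keys in the order $\pi$ in a binary search tree with rotations, when $\pi$ is known in advance and each access costs at least one. We use two published facts.

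- The points of $G_\pi$ are contained in a set $Q$ of $O(\mathrm{OPT}(\pi))$ points with the following property [6]. Any two points of $Q$ that share no coordinate span a closed rectangle containing a third point of $Q$.
- $\mathrm{OPT}(\pi)=O((m+W(G_\pi))\log\log m)$. This holds already for the alternations of a balanced tree of vertical cuts [7]; see also [4].

**Corollary 16.** *$\mathrm{xc}(G_\pi)=O(\mathrm{OPT}(\pi))$ and $\mathrm{OPT}(\pi)=O(\mathrm{xc}(G_\pi)\log\log m)$.*

**Proof.** Join each point of $Q$ to the next point on its left in its row and to the next point above it in its column. Then a point reaches exactly those points of $Q$ that are neither right of it nor below it. This follows by induction on the number of points in the spanned rectangle, splitting at a third point. We obtain a generalized pairgraph with at most $2|Q|$ arcs, and Lemma 10 gives the first bound. The second follows from Theorem 8. □

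Permutations that avoid a fixed pattern have $\mathrm{OPT}(\pi)=O(m)$, with a constant depending on the pattern [3]. So a class of permutations closed under taking patterns has MT polytopes of linear extension complexity if and only if it omits some permutation.

Finally we consider dynamic programs tailored to $G$. A *$(\max,+)$-circuit* has the edge weights and the constant $0$ as inputs. Each gate takes the maximum or the sum of two earlier values. The passage from such circuits to linear programs is standard; see for instance [12].

**Corollary 17.** *A $(\max,+)$-circuit that computes the maximum weight of a trace of $G$ for all nonnegative weights has at least $W(G)/8-2m$ gates.*

**Proof.** Suppose the circuit has $g$ gates, and give each gate a variable. Require this variable to be at least the sum of the arguments for a sum gate, and at least each argument for a maximum gate. Require the weights to be nonnegative and the output to be at most $1$.

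These at most $2g+m+1$ inequalities project onto the set of nonnegative weight vectors under which every trace has weight at most $1$.

Reflect the point set of $G$ in a horizontal line, and regard the result as an alignment graph $G'$. The reflection exchanges nonempty traces with cliques and preserves $W$. By Theorem 2 the projected set is $P(G')$. Theorem 8 gives $2g+m+1\ge(W(G)-7m)/4$, and the claim follows. □

## 6 Conclusion

We have shown that the occasional superlinear size of the sparse pairgraph cannot be avoided by any exact linear formulation. Pairgraphs with auxiliary nodes are optimal up to a constant factor in the worst case for $n\le m\le n^2$, and in expectation on random match graphs. They are optimal up to a factor $O(\log\log n)$ on every instance. The MT polytope of several sequences and the RNA alignment polytope of [15] project onto the MT polytope of each pair of their sequences, so Theorem 8 bounds them as well.

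We have not removed the factor $\log\log n$ from Theorem 13. It remains open whether $\mathrm{xc}(G)=\Theta(m+\mathrm{pg}(G))$ for all $G$, or whether some alignment graphs admit formulations asymptotically smaller than every pairgraph. Our proof also relies on exact zeros in (1). It gives no information about linear programs that approximate the maximum trace within a factor $1+\varepsilon$, and we do not know whether these can always have size $O(m)$ for fixed $\varepsilon$.
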